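# The Oracle Complexity of Parameter-Free Scalarization for Monotone Vector Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Konnov reduced a vector variational inequality with $m$ criteria to one scalar variational inequality, whose cost mapping is the convex hull of the criteria. This mapping need not be monotone or satisfy the Minty condition. We study how many calls are needed to solve the scalar problem when each call returns an arbitrary element of the hull and the weights stay hidden. For bounded monotone set-valued criteria on a bounded closed convex subset of a Hilbert space, $(C/\varepsilon)^{2m+8}$ calls yield a certificate of relative accuracy $\varepsilon$, with an absolute constant $C$. For Lipschitz strongly monotone criteria with fixed constants and fixed $m\geqslant2$, the order $\varepsilon^{-(m-1)}$ suffices in every dimension. This order is optimal, even for randomized methods and for gradients with condition number arbitrarily close to one. Only oracle calls are counted. Applications to vector optimization, non-monotone variational inequalities and vector network equilibria are given.

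**Mathematics Subject Classifications.** 49J40, 65K15, 90C29, 90C60.

**Key words:** Gap functions, non-monotone variational inequalities, oracle complexity, scalarization, vector variational inequalities.

## 1. Introduction

Konnov [15] showed that a vector variational inequality with criteria $T_1,\dots,T_m$ is equivalent to the scalar variational inequality with the set-valued cost mapping $F=\operatorname{conv}\{T_i\}$. His aim was to make the scalar theory available without introducing parameters. He also pointed out the obstacle: monotonicity of the criteria does not pass to $F$.

If the criteria can be evaluated separately, one avoids this obstacle by fixing weights. Parameter-free descent methods [2, 8] and the complexity bounds in [18] also use such separate access. However, a method for a set-valued variational inequality ordinarily sees one element of $F(x)$ and cannot choose which. In an equilibrium model this element is the generalized cost, formed with weights that may be unknown and may change with the state. We ask whether the scalar problem can be solved from this information alone.

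The standard results for non-monotone problems do not answer this question. Those in [1, 7, 14] require a Minty solution or a relaxed form of one, and $F$ may have no Minty solution even for two affine criteria on an interval. Without structural assumptions, the number of calls is exponential in the dimension [12]. The relaxation in [21] covers general mappings, but it produces a distribution instead of a point. Set-valued contractions are studied from the viewpoint of computational complexity in [19].

We show that the number of criteria, rather than the dimension, governs the problem. The feasible set is a bounded closed convex subset of a Hilbert space, and the criteria are bounded.

- For monotone criteria, with no continuity assumption, the number of calls needed for a certificate is polynomial in $1/\varepsilon$ for each fixed $m$ (Theorem 1).
- For Lipschitz strongly monotone criteria with fixed constants and $m\geqslant2$, the worst-case order over all dimensions is $\varepsilon^{-(m-1)}$ (Theorems 2 and 3). Thus finding one solution without control of the weights costs as much as covering the whole simplex of weights.

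As in [11, 16], these are bounds on information. Our methods solve auxiliary finite-dimensional fixed point problems between calls, and we make no claim about their running time.

## 2. Solving the Scalarized Problem

Let $X$ be a real Hilbert space and $K\subseteq X$ a nonempty closed convex set of diameter at most $D$. We write $P_K$ for the projection onto $K$ and $B(z,r)$ for a closed ball. Throughout, $T_i:K\to2^X$, $i=1,\dots,m$, are monotone mappings with nonempty convex weakly compact values contained in $B(0,M)$. Let $\Delta$ be the unit simplex of $R^m$, and set

$$F(x)=\Big\{\sum_i\lambda_it_i\ \Big|\ \lambda\in\Delta,\ t_i\in T_i(x)\Big\}.$$

By [15, Theorem 1], the *vector variational inequality* (VVI) with these criteria and the ordering cone $R^m_+$ is equivalent to the following scalar *variational inequality* (VI): find $x^*\in K$ such that

$$\exists f^*\in F(x^*):\quad\langle f^*,y-x^*\rangle\geqslant0\quad\forall y\in K.\tag{1}$$

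Its solution set $K^*$ is the zero set in $K$ of the gap function

$$\varphi(x)=\inf_{f\in F(x)}\sup_{y\in K}\langle f,x-y\rangle .$$

A Minty solution is a point $z\in K$ with $\langle f,x-z\rangle\geqslant0$ for all $x\in K$ and $f\in F(x)$. There is none for $K=[-2,2]$, $T_1(x)=x-1$ and $T_2(x)=x+1$, since $F(x)$ contains numbers of both signs whenever $|x|<1$.

An *oracle* receives a point $x\in K$ and returns some $g\in F(x)$. Its choice may depend on all previous calls. A *method* knows $K$, $m$ and the constants in the assumptions, and learns about the criteria only through the oracle.

For discontinuous mappings we use an accuracy notion in the spirit of Goldstein [9]. An *$\varepsilon$-certificate* consists of a queried point $\bar x$ and a convex combination $\bar f$ of replies obtained in $B(\bar x,\varepsilon D)$ such that

$$\langle\bar f,\bar x-y\rangle\leqslant\varepsilon MD\quad\forall y\in K.\tag{2}$$

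**LEMMA 1.** *For each $\varepsilon$-certificate there is $\lambda\in\Delta$ such that:*

*(i) $\sum_i\lambda_i\langle t_i,\bar x-y\rangle\leqslant3\varepsilon MD$ for all $y\in K$ and $t_i\in T_i(y)$;*

*(ii) if the $T_i$ are single-valued and $L$-Lipschitz, then $\varphi(\bar x)\leqslant\varepsilon D(M+LD)$;*

*(iii) if $T_i=\partial\psi_i$ for convex $M$-Lipschitz functions $\psi_i$, then $\sum_i\lambda_i(\psi_i(\bar x)-\psi_i(y))\leqslant3\varepsilon MD$ for all $y\in K$.*

*Proof.* Write $\bar f=\sum_{j,i}\pi_j\lambda_{ji}t_{ji}$ with $t_{ji}\in T_i(x_j)$ and $\|x_j-\bar x\|\leqslant\varepsilon D$. Set $\lambda_i=\sum_j\pi_j\lambda_{ji}$. Both $\langle t_i,\bar x-y\rangle$ in (i) and $\psi_i(\bar x)-\psi_i(y)$ in (iii) are at most

$$\langle t_{ji},x_j-y\rangle+\varepsilon MD\leqslant\langle t_{ji},\bar x-y\rangle+2\varepsilon MD.$$

Averaging and using (2) gives (i) and (iii). In (ii) we have $\|\bar f-\sum_i\lambda_iT_i(\bar x)\|\leqslant\varepsilon LD$, and (2) applies again. □

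We recall the tools we need. The first is Kneser's theorem [13]; for the second see [3, Chapters 21 and 25].

**PROPOSITION 1.** *Let $U$ be a nonempty convex set and $V\subset R^k$ a nonempty compact convex set. If a real function $f(u,v)$ is concave in $u$, and convex and continuous in $v$, then $\min_v\sup_uf=\sup_u\min_vf$.*

**PROPOSITION 2.** *A monotone mapping in $X$ with nonempty graph and range in $B(0,1)$ has a maximal monotone extension with range in $B(0,1)$ and domain $X$. A finite sum of maximal monotone mappings, all but one of which have domain $X$, is maximal monotone. If $A$ is maximal monotone and $\alpha>0$, then $A+\alpha I$ is surjective.*

We also use Kakutani's theorem: a mapping of a polytope into itself with closed graph and nonempty convex values has a fixed point. Finally, comparison of volumes shows that $\Delta$ has a $\zeta$-net in the $\ell_1$-norm with at most $(1+4/\zeta)^{m-1}$ points.

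**THEOREM 1.** *There is an absolute constant $C$ such that, for each $\varepsilon\in(0,1]$, a deterministic method produces an $\varepsilon$-certificate after at most $(C/\varepsilon)^{2m+8}$ calls, whatever the oracle.*

The idea is that a run without a certificate can be explained by a mapping of $K$ into itself which has a short description and improves on every queried point. Querying fixed points of an average of all such mappings makes this impossible for long. The averaging device comes from regret minimization [10]. Describing an online learner by its correction times comes from [4], and the corrections are perceptron steps [17].

*Proof.* After translation and scaling, $0\in K$ and $M=D=1$. Set

$$\alpha=\varepsilon/4,\qquad r=\varepsilon/8,\qquad\sigma=\alpha r^2/32.$$

Fix an $(\alpha r/4)$-net $P$ of $\Delta$ with $N\leqslant(513/\varepsilon^2)^{m-1}$ points. Consider queries $x_1,\dots,x_n$ with replies $g_1,\dots,g_n$, and put $h_j=g_j+\alpha x_j$, so that $\|h_j\|\leqslant2$.

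*Step 1: points far from the regularized solutions.* Let $\bar T_i$ be the extensions from Proposition 2, and let $N_K$ be the normal cone mapping. For $p\in P$, the mapping $\sum_ip_i\bar T_i+N_K+\alpha I$ has a zero $z_p\in K$. Hence there are $t_{ip}\in\bar T_i(z_p)$ with

$$\Big\langle\sum_ip_it_{ip}+\alpha z_p,\ x-z_p\Big\rangle\geqslant0\quad\forall x\in K.$$

Define $A_{ip}(x)=\langle t_{ip}+\alpha x,x-z_p\rangle$ and $d_p(x)=\|x-z_p\|^2$. If $\lambda^j$ is a weight vector of the reply $g_j$, monotonicity gives

$$\langle h_j,x_j-z_p\rangle\geqslant\sum_i\lambda^j_iA_{ip}(x_j)\quad\forall p\in P.\tag{3}$$

Suppose that $x\in K$ and $d_p(x)\geqslant r^2/4$ for all $p$. Given $\lambda\in\Delta$, take $p\in P$ with $\|\lambda-p\|_1\leqslant\alpha r/4$. Then

$$\sum_i\lambda_iA_{ip}(x)\geqslant\alpha\|x-z_p\|^2-\frac{\alpha r}{4}\|x-z_p\|\geqslant\frac{\alpha r^2}{8}=4\sigma.$$

By Proposition 1, with $\pi$ ranging over probability vectors on $P$,

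$$\max_\pi\min_i\sum_p\pi_pA_{ip}(x)\geqslant4\sigma.\tag{4}$$

*Step 2: points near the regularized solutions.* Suppose that the run contains no $\varepsilon$-certificate. Let $J_p=\{j\mid d_p(x_j)\leqslant r^2\}$.

If $J_p\neq\emptyset$, let $\bar x$ be one of the points $x_j$, $j\in J_p$. All these points lie within $2r$ of $\bar x$, so no convex combination of their replies satisfies (2). Proposition 1 gives $y_p\in K$ with $\langle g_j,\bar x-y_p\rangle>\varepsilon$ for all $j\in J_p$. Therefore

$$\langle h_j,x_j-y_p\rangle\geqslant\varepsilon-2r-\alpha\geqslant4\sigma\quad\forall j\in J_p.\tag{5}$$

If $J_p=\emptyset$, set $y_p=0$.

*Step 3: sketches.* Each of the functions $A_{ip}(x)-\alpha\|x\|^2$ and $d_p(x)-\|x\|^2$ has the form $\langle\xi,(x,1)\rangle$ with $\xi\in X\times R$ and $\|\xi\|^2\leqslant5$. These vectors $\xi$, together with the points $z_p$ and $y_p$, form a list of $Q=(m+3)N$ *unknowns*.

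A *sketch* is a list of estimates of the unknowns, where the estimates $\hat z_p,\hat y_p$ lie in $K$. It determines continuous functions $\hat A_{ip}$ and $\hat d_p$. Let $\Phi(x)$ be the convex hull of:

- the points $\hat y_p$ with $\hat d_p(x)\leqslant r^2/2$;
- if $\hat d_p(x)\geqslant r^2/2$ for all $p$, the points $\sum_p\pi_p\hat z_p$, where $\pi$ maximizes $\min_i\sum_p\pi_p\hat A_{ip}(x)$.

The mapping $\Phi$ has closed graph and nonempty convex values in the polytope spanned by the points $\hat z_p,\hat y_p$.

At step $j$, the *test vector* of an unknown is $v_j=(x_j,1)$ for the vectors $\xi$, and $v_j=h_j$ for the points. Call a sketch *accurate* at step $j$ if $|\langle v_j,\hat\xi-\xi\rangle|\leqslant\sigma$ for every unknown $\xi$ of either kind. An accurate sketch satisfies

$$\langle h_j,x_j-u\rangle\geqslant\sigma\quad\forall u\in\Phi(x_j).\tag{6}$$

It suffices to check the points generating the hull. Note that $\sigma\leqslant r^2/4$. If $\hat d_p(x_j)\leqslant r^2/2$, then $j\in J_p$, and (5) gives (6) for $u=\hat y_p$. If $\hat d_p(x_j)\geqslant r^2/2$ for all $p$, then (4) holds at $x_j$. Each maximizer $\pi$ for $\hat A$ then satisfies $\sum_p\pi_pA_{ip}(x_j)\geqslant2\sigma$ for all $i$. By (3), $\langle h_j,x_j-\sum_p\pi_pz_p\rangle\geqslant2\sigma$, and replacing $z_p$ by $\hat z_p$ costs at most $\sigma$.

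A *correction* after step $j$ adds $\pm\sigma v_j/4$ to one estimate, and then applies $P_K$ if this is the estimate of a point. Suppose that $|\langle v_j,\hat\xi-\xi\rangle|>\sigma$. Since $\|v_j\|\leqslant2$, the correction with the appropriate sign reduces $\|\hat\xi-\xi\|^2$ by at least $\sigma^2/4$. Starting from zero estimates, there can be at most $B=\lfloor20Q/\sigma^2\rfloor$ such corrections in total.

*Step 4: the method.* Fix $n$ in advance. A *plan* prescribes at most $B$ corrections, at most one per step. Each is specified by a step, a position in the list and a sign, so the set $E$ of plans has at most $(2Qn+1)^B$ elements. Starting from zero estimates, a plan $e$ determines a mapping $\Phi_{e,j}$ before step $j$, using only the earlier queries and replies.

The method starts with the weights $W_e=1/|E|$. At step $j$ it applies Kakutani's theorem to $\sum_eW_e\Phi_{e,j}$ on the polytope spanned by all current point estimates. This gives

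$$x_j=\sum_eW_eu_e,\qquad u_e\in\Phi_{e,j}(x_j).$$

The method calls the oracle at $x_j$ and multiplies each $W_e$ by $1+\frac14\langle h_j,x_j-u_e\rangle$. These factors are at least $1/2$, and the choice of $x_j$ keeps the sum of the weights equal to one.

Suppose that the completed run contains no certificate, and define the unknowns from this run. Consider the plan that corrects one offending estimate, with the appropriate sign, whenever its sketch is inaccurate. By Step 3 it belongs to $E$, and (6) holds for it at all but at most $B$ steps. Its final weight is at most one, so

$$(2Qn+1)^{-B}\,2^{-B}\,(1+\sigma/4)^{n-B}\leqslant1.$$

Thus $n\leqslant B+8(B/\sigma)\ln(4Qn+2)$. Since $Q\leqslant B$, this fails for $n=\lceil C'(B/\sigma)\ln(B/\sigma)\rceil$ with a large absolute constant $C'$. Finally, $\sigma=2^{-13}\varepsilon^3$, so $B/\sigma\leqslant(C'')^m\varepsilon^{-(2m+7)}$ with an absolute constant $C''$. The stated bound follows. □

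**REMARK 1.** A certificate is checked from the replies and $K$ alone. Hence $m$ need not be known: running the method for $m=1,2,\dots$ changes only the constant $C$.

## 3. The Exact Order in the Strongly Monotone Case

We now determine the exponent for regular criteria.

**THEOREM 2.** *Let $m\geqslant2$, and let the $T_i$ be single-valued, $L$-Lipschitz and strongly monotone with modulus $\mu>0$. For each $\varepsilon\in(0,1]$ and every oracle, a deterministic method finds, after at most $C\varepsilon^{-(m-1)}$ calls, a point $\bar x\in K$ such that*

$$\exists f\in F(\bar x):\quad\langle f,\bar x-y\rangle\leqslant\varepsilon\|\bar x-y\|\quad\forall y\in K.\tag{7}$$

*In particular, $\varphi(\bar x)\leqslant\varepsilon D$ and $\operatorname{dist}(\bar x,K^*)\leqslant\varepsilon/\mu$. The constant $C$ depends only on $m,\mu,L,M,D$.*

The main difficulty is that a thin neighbourhood of $K^*$ can contain infinitely many separated points. We overcome it by a local quantitative form of Darbo's compactness argument [6].

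*Proof.* Set $\gamma=\mu/L^2$ and $q=(1-\mu^2/L^2)^{1/2}$, and fix $q<q'<\theta<1$. The mappings

$$S_i(w)=P_Kw-\gamma T_i(P_Kw),\qquad S_\lambda=\sum_i\lambda_iS_i\quad(\lambda\in\Delta)$$

are $q$-Lipschitz on $X$. A call at $P_Kw$ supplies $S_\lambda(w)$ for some unknown $\lambda$. The fixed points $w(\lambda)$ of $S_\lambda$ satisfy

$$\|w-w(\lambda)\|\leqslant\frac{\|w-S_\lambda(w)\|}{1-q},\qquad\|w(\lambda)-w(\lambda')\|\leqslant\frac{\gamma M\|\lambda-\lambda'\|_1}{1-q}.\tag{8}$$

Set $r_k=\theta^k(D+2\gamma M+1)$ for all integers $k$. All values of the mappings $S_\lambda$ lie in $K+B(0,\gamma M)$, a convex set of diameter less than $r_0$.

*Step 1: the method.* We keep records $(w_j,s_j,k_j)$, where $s_j=S_{\lambda^j}(w_j)$ comes from a call and the integer $k_j$ is the *level*. The first record has $w_0\in K$ and $k_0=0$. Define

$$G_k(w)=\operatorname{conv}\{s_j\mid k_j\geqslant k,\ \|w-w_j\|\leqslant r_k\}.$$

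These sets shrink as $k$ grows. For $w\in\operatorname{conv}\{s_j\}$, let $k(w)\geqslant0$ be the largest $k$ for which some record has $k_j\geqslant k$ and $\|w-w_j\|<r_k$. For $w'$ near $w$ we have $k(w')\geqslant k(w)$, and hence

$$G_{k(w')}(w')\subseteq G_{k(w)}(w')\subseteq G_{k(w)}(w).$$

So Kakutani's theorem gives a point $w\in G_k(w)$ with $k=k(w)$. If $r_k\leqslant\gamma\varepsilon$, the method returns $\bar x=P_Kw$. Otherwise it calls the oracle at $P_Kw$, records $w$ at level $k+1$, and repeats.

If $w=\sum_j\pi_js_j$ expresses the inclusion $w\in G_k(w)$, then $\lambda=\sum_j\pi_j\lambda^j$ satisfies

$$\|w-S_\lambda(w)\|\leqslant\sum_j\pi_j\|S_{\lambda^j}(w_j)-S_{\lambda^j}(w)\|\leqslant r_k.\tag{9}$$

At termination, put $f=\sum_i\lambda_iT_i(\bar x)$. Then $w-S_\lambda(w)=w-\bar x+\gamma f$ and $\langle w-\bar x,\bar x-y\rangle\geqslant0$ for $y\in K$, so (9) gives (7). The gap estimate is immediate. For the distance estimate, take $y=P_Kw(\lambda)$, which solves the VI with cost mapping $\sum_i\lambda_iT_i$, and use strong monotonicity.

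*Step 2: a local count.* Consider the records after any finite number of steps, and put $Y_k=\{w_j\mid k_j\geqslant k\}$ for all integers $k$. The construction has two properties:

(a) two records of the same level $k$ are at least $r_k$ apart, by maximality of $k(w)$;

(b) each $w\in Y_{k+1}\setminus\{w_0\}$ belongs to $G_k(w)$.

Put $c=2/(\theta(1-\theta))$ and $R_k=cr_k$, so that $R_{k+1}+r_k\leqslant R_k$. Fix $z\in X$, and suppose that $Y_k\cap B(z,R_k)$ is covered by $A$ balls of radius $\rho$. Let $V$ be the linear span of the images of their centres under $S_1,\dots,S_m$. Then $\dim V\leqslant mA$.

By (b), each point $w\neq w_0$ of $Y_{k+1}\cap B(z,R_{k+1})$ is a convex combination of images under the $S_i$ of points of $Y_k\cap B(z,R_k)$. Hence $w$ is within $q\rho$ of its orthogonal projection onto $V$. That projection lies in a fixed ball of $V$ of radius $R_k$, which we cover by balls of radius $(q'-q)\rho$. It follows that $Y_{k+1}\cap B(z,R_{k+1})$ is covered by at most

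$$1+\Big(1+\frac{2R_k}{(q'-q)\rho}\Big)^{mA}\tag{10}$$

balls of radius $q'\rho$.

Choose $\ell$ with $c(q'/\theta)^\ell<1/2$. Apply (10) $\ell$ times, starting at level $k-\ell$ with the single ball $B(z,R_{k-\ell})$. The successive ratios $R/\rho$ are $1,\theta/q',\dots,(\theta/q')^{\ell-1}$. Thus $Y_k\cap B(z,R_k)$ is covered by $A^*$ balls of radius less than $r_k/2$, where $A^*$ depends only on $m,q,q',\theta$. By (a), every ball of radius $R_k$ contains at most $A^*$ records of level $k$.

*Step 3: the total count.* By (8) and (9), each record of level $k+1\geqslant1$ lies within $r_k/(1-q)$ of some $w(\lambda)$. Take a net of $\Delta$ with mesh $r_k/(\gamma M)$. By (8), these records lie in at most $(5r_0/r_k)^{m-1}$ balls of radius $2r_k/(1-q)\leqslant R_{k+1}$. Summing over $k\geqslant0$ with $r_k>\gamma\varepsilon$, we see that the number of calls never exceeds

$$1+\frac{A^*}{1-\theta}\Big(\frac{5r_0}{\gamma\varepsilon}\Big)^{m-1}.$$

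In particular, the method terminates. □

The constant obtained from (10) is very large, but the order in $\varepsilon$ cannot be improved.

**THEOREM 3.** *For each $m\geqslant2$ and $\kappa>1$ there is $c>0$ with the following property. For each $\varepsilon\in(0,c)$ there are a Euclidean space $X$ and a finite family of problems on $K=B(0,3)$ with*

$$T_i=\nabla\psi_i,\qquad\psi_i\in C^2(X),\qquad\kappa^{-1}I\preceq\nabla^2\psi_i\preceq\kappa I,\qquad M=5,$$

*each equipped with an oracle of the form $x\mapsto T_{i(x)}(x)$. Every randomized method making at most $c\varepsilon^{-(m-1)}$ calls returns, on some member of the family and with probability at least $1/2$, a point $\bar x\in K$ with*

$$\operatorname{dist}(\bar x,K^*)>\varepsilon\quad\text{and}\quad\varphi(\bar x)>\varepsilon.$$

*This remains true if the oracle also reports $i(x)$ and $\psi_{i(x)}(x)$.*

We use a long-path vector field of the type introduced in [12], and reveal random directions successively as in [5]. The additional point is that every solution is displaced by criteria which the oracle does not show there.

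**LEMMA 2.** *For each $d\geqslant1$ there are $c_0>0$ and an integer $C_0\geqslant1$ with the following property. For all large $R$ there are points $a_0=0,a_1,\dots,a_N$ in $B(0,R/(4d))\subset R^d$, with $N\geqslant c_0R^d$, and smooth fields $W,W^0:R^d\to R^d$ such that:*

*(i) $\|a_k-a_l\|\leqslant12$ implies $|k-l|\leqslant C_0$;*

*(ii) $W=W^0$ outside $\bigcup_kB(a_k,4)$;*

*(iii) both fields and their first two derivatives are bounded by $C_0$;*

*(iv) $\|W\|\geqslant c_0$ outside $B(a_N,4)$, and $\langle W^0(a),a\rangle\leqslant-\|a\|/2$ for $\|a\|\geqslant4$.*

*Proof.* Let $n$ be the largest integer with $200n\sqrt d\leqslant R/(4d)$. Go from $0$ along the first axis to $(100n,0,\dots,0)$. Then visit all points of the grid $100(\{n,\dots,2n\}\times\{0,\dots,n\}^{d-1})$ in the usual back-and-forth order, moving between neighbours and never decreasing the first coordinate. Round the corners by quarter circles of radius $30$, and shorten the end to obtain an integer length $N$.

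This gives a unit-speed curve $\Gamma:[0,N]\to R^d$ with $N\geqslant n^d$. Put $a_k=\Gamma(k)$. The curvature is at most $1/30$, and points of the curve at distance at most $12$ are joined by an arc of length at most $20$. Hence (i) holds. It also follows that each $a$ within distance $3$ of the curve has a unique nearest point $\Gamma(s)$, and that $s=s(a)$ is locally Lipschitz with an absolute constant.

For such $a$, set

$$z=a-\Gamma(s),\qquad\tau=\Gamma'(s),\qquad h=\min\{1,s\},\qquad\nu=h\tau+(1-h)\hat a,$$

where a hat denotes normalization. Define $\widetilde W(a)$ by piecewise linear interpolation in $\|z\|$ between

$$\tau,\quad-\hat z,\quad-\nu,\quad-\hat a\qquad\text{at}\qquad\|z\|=0,\ 1,\ 2,\ 3.$$

Elsewhere let $\widetilde W$ coincide with $\widetilde W^0(a)=-a/\max\{1,\|a\|\}$. Since $\|a\|\geqslant\|z\|$, both fields are bounded and Lipschitz, uniformly in $R$.

Suppose that $s<N$. We check that the three interpolating segments stay away from zero.

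- We have $\langle\tau,z\rangle\leqslant0$, with equality if $s>0$. This settles the first segment.
- If $s=0$, then $\nu=\hat a$. If $s>0$, the segment $[\tau,\hat a]$ has distance at least $1/(8\sqrt d)$ from zero. Indeed, on the initial straight part $\langle\tau,\hat a\rangle\geqslant0$. After it, the first coordinate of $\tau$ is nonnegative and that of $\hat a$ is at least $1/(4\sqrt d)$. This settles the third segment and bounds $\|\nu\|$ from below.
- We have $h\langle z,\tau\rangle=0$. Also, $h<1$ only on the initial straight part, where $\langle z,a\rangle=\|z\|^2$. Hence $\langle z,\nu\rangle\geqslant0$, which settles the second segment.

Thus $\|\widetilde W\|\geqslant1/(12\sqrt d)$ outside $B(a_N,3)$. Convolve both fields with the same smooth probability kernel, supported in a ball of sufficiently small radius depending only on $d$. The resulting fields satisfy (ii)–(iv). □

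*Proof of Theorem 3.* Put $d=m-1$. We first work on $K=B(0,3R)$ with large $R$, and rescale at the end. Unless stated otherwise, constants depend only on $m$.

*Step 1: the problems.* Choose unit vectors $v_1,\dots,v_m\in R^d$ with $\langle v_i,v_j\rangle=-1/d$ for $i\neq j$. They are the vertices of a regular simplex, so

$$\max_i\langle v_i,u\rangle\geqslant\|u\|/d\quad\forall u\in R^d,\qquad\Big\langle v_i,\sum_j\lambda_jv_j\Big\rangle=\frac{m\lambda_i-1}{d}\quad\forall\lambda\in\Delta.\tag{11}$$

Let $X=R^d\times(R^p)^{N+2}$, with $p$ to be chosen, and write $x=(a,b)$ and $b=(b_0,\dots,b_N,b_*)$. Choose independent, uniformly distributed coordinate vectors $e_0,\dots,e_N,e_*$ of $R^p$. Put $\beta_k=\langle e_k,b_k\rangle$ and $\beta_*=\langle e_*,b_*\rangle$.

Fix smooth functions $\chi$ and $\omega$ with values in $[0,1]$. Here $\chi(a)=1$ for $\|a\|\leqslant5$ and $\chi(a)=0$ for $\|a\|\geqslant6$, while $\omega(s)=0$ for $s\leqslant1$ and $\omega(s)=1$ for $s\geqslant2$. Put $\chi_k(a)=\chi(a-a_k)$ and $\chi^*(a)=\chi(6a/5)$. With the fields of Lemma 2, define

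$$\alpha_i^0(a)=\big(-\langle v_i,W^0(a)\rangle\big)_+^3+\chi^*(a),\qquad\alpha_i(a)=\big(-\langle v_i,W(a)\rangle\big)_+^3+\chi^*(a-a_N).$$

There is $c_1\in(0,1)$ such that, for large $R$, all $\lambda\in\Delta$ and $u=\sum_i\lambda_iv_i$,

$$\sum_i\lambda_i\alpha^0_i(a)\geqslant c_1\quad\text{and}\quad\sum_i\lambda_i\alpha_i(a)\geqslant c_1\qquad\text{whenever }\|a-Ru\|\leqslant1.\tag{12}$$

If all $\lambda_i\geqslant1/(2m)$, this follows from (11), Lemma 2(iv) and the equality $\chi^*=1$ on $B(0,4)$. Otherwise $\|u\|\geqslant1/(2d)$ by (11). For large $R$, Lemma 2 then gives $W(a)=W^0(a)$ and $-\langle u,W^0(a)\rangle\geqslant1/(8d)$, and (12) follows from Jensen's inequality.

For small $\eta>0$, set $\delta=c_1\eta/16$ and

$$\Theta(x)=\prod_{k=0}^N(1-\chi_k(a))+\sum_{k=0}^N\chi_k(a)\,\omega(\beta_k/\delta),$$

$$\psi_i(x)=\tfrac12\|a-Rv_i\|^2+\tfrac12\|b\|^2-\eta\,\alpha^0_i(a)\sum_{k=0}^N\chi_k(a)\sin\beta_k-\eta^4\alpha_i(a)\Theta(x)\sin\beta_*.\tag{13}$$

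Each $a$ lies in at most $C_0+1$ of the balls $B(a_k,6)$. Hence the third term of (13) has gradient and Hessian $O(\eta)$, and the last term has gradient and Hessian $O(\eta^2)$, uniformly in $R$ and $p$. For sufficiently small $\eta$, depending only on $m$ and $\kappa$, the required Hessian bounds hold.

*Step 2: every solution depends on $e_*$.* Let $x(\lambda)=(a,b)$ minimize $\sum_i\lambda_i\psi_i$ on $X$. For small $\eta$, stationarity gives $\|a-R\sum_i\lambda_iv_i\|\leqslant1$ and $\|b\|\leqslant1$. Thus $B(x(\lambda),R)\subseteq K$ and $K^*=\{x(\lambda)\mid\lambda\in\Delta\}$. Stationarity also gives

$$\beta_k=\eta\,\chi_k(a)\cos\beta_k\sum_i\lambda_i\alpha_i^0(a)+O(\eta^2),\qquad\beta_*=\eta^4\,\Theta(x(\lambda))\cos\beta_*\sum_i\lambda_i\alpha_i(a).$$

Both cosines are at least $1/2$. If $\chi_k(a)\geqslant1/2$ for some $k$, then (12) gives $\beta_k\geqslant2\delta$ for small $\eta$, so $\Theta(x(\lambda))\geqslant1/2$. Otherwise the product in $\Theta$ is at least $2^{-C_0-1}$. Fixing $\eta$, we obtain $\delta_*=\delta_*(m,\kappa)>0$ such that

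$$\beta_*\geqslant2\delta_*\quad\text{on }K^*.\tag{14}$$

*Step 3: the oracle.* Let $i(x)$ be the first index maximizing $\langle v_i,W(a)\rangle$ if $\Theta(x)>0$, and the first index maximizing $\langle v_i,W^0(a)\rangle$ if $\Theta(x)=0$. These maxima are nonnegative.

Let $0\leqslant j<N-C_0$. We claim that the reply at $x$, including the index and the function value, can be computed from $x$ and $e_0,\dots,e_{j+C_0}$, provided that

$$\beta_k\leqslant\delta\quad\text{for }j<k\leqslant N.\tag{15}$$

We use the fact that a nonnegative differentiable function has zero gradient at its zeros.

Suppose first that $\|a-a_k\|\leqslant6$ for some $k\leqslant j$. Then all $\chi_l$ with $l>j+C_0$ vanish near $a$, and $\chi^*(a-a_N)=0$. So $\Theta(x)$, $i(x)$ and the third term of (13) involve only $e_0,\dots,e_{j+C_0}$. By the choice of the index, $\alpha_{i(x)}(a)\Theta(x)=0$. Thus the last term of (13) vanishes together with its gradient.

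In the remaining case $\chi^*(a)=0$, and (15) gives $\Theta(x)=\prod_k(1-\chi_k(a))$. If this product is positive, then $\|a-a_k\|>5$ for all $k$, so $W(a)=W^0(a)$ and $\chi^*(a-a_N)=0$. Whether or not it is positive, $i(x)$ is therefore determined by $W^0(a)$, and

$$\alpha^0_{i(x)}(a)=0,\qquad\alpha_{i(x)}(a)\Theta(x)=0.$$

Only the quadratic part of (13) contributes to the reply. This proves the claim.

The formulas in these two cases define a *truncated reply of order $j$* at every $x\in K$. It depends only on $x$ and $e_0,\dots,e_{j+C_0}$, and it equals the true reply under (15).

*Step 4: the number of calls.* Consider a method making at most $n=\lfloor N/C_0\rfloor-2$ calls, and fix its random seed. Run it with the truncated reply of order $C_0t$ at call $t$. In this run, query $t$ is independent of all $e_k$ with $k>C_0t$, and the output is independent of $e_*$.

A point of $K$ has at most $(3R/\delta)^2$ coordinates exceeding $\delta$. Hence the probability that some query $t$ violates (15) with $j=C_0t$, or that the output has $\beta_*>\delta_*$, is at most

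$$\frac{n(N+1)(3R/\delta)^2+(3R/\delta_*)^2}{p}.$$

Choose $p$ to make this at most $1/2$. Outside this event, the truncated run is the true run, and (14) gives $\operatorname{dist}(\bar x,K^*)\geqslant\delta_*$. Averaging over seeds, we find a choice of the vectors $e_k,e_*$ for which this inequality has probability at least $1/2$.

For such an output and any $f=\sum_i\lambda_i\nabla\psi_i(\bar x)$, we have $\|f\|\geqslant\delta_*/\kappa$ and $\langle f,\bar x-x(\lambda)\rangle\geqslant0$. Taking $y=x(\lambda)-Rf/\|f\|\in K$ shows that $\varphi(\bar x)\geqslant R\delta_*/\kappa$.

Finally, replace $\psi_i(x)$ by $R^{-2}\psi_i(Rx)$. The Hessian bounds are unchanged, the feasible set becomes $B(0,3)$, and $\|T_i\|\leqslant5$ there. Both the distance and the gap are now at least $\delta_*/(\kappa R)$. Take $R=\delta_*/(2\kappa\varepsilon)$. Since $N\geqslant c_0R^d$, we have $n\geqslant c\varepsilon^{-(m-1)}$ for small $\varepsilon$. □

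**REMARK 2.** With direct access to $T_1$, the problems of Theorem 3 are solved by $O(\log(1/\varepsilon))$ projection steps. Their difficulty therefore comes from the lack of control over the weights; revealing the weights does not remove it. By Lemma 1(ii), Theorem 3 also bounds the cost of certificates from below. For merely monotone criteria the optimal exponent thus lies between $m-1$ and $2m+8$. We have not determined its exact value.

## 4. Applications to Vector Optimization and Equilibria

First consider the **vector optimization problem** with convex criteria $\psi_1,\dots,\psi_m$ on $K$, defined on an open convex neighbourhood of $K$. Set $T_i=\partial\psi_i$. The function

$$u(x)=\sup_{y\in K}\min_i\big(\psi_i(x)-\psi_i(y)\big)$$

vanishes exactly at the weak Pareto points. The oracle returns a subgradient of an unspecified convex combination of the criteria.

**COROLLARY 1.** *(i) If the $\psi_i$ are $M$-Lipschitz and $\varepsilon\in(0,1]$, then $(C/\varepsilon)^{2m+8}$ calls yield a point with $u(\bar x)\leqslant3\varepsilon MD$.*

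*(ii) Fix $m\geqslant2$ and $\kappa>1$. On the class of $\kappa^{-1}$-strongly convex criteria with $\kappa$-Lipschitz gradients, $M=5$ and $D=6$, in arbitrary dimension, the worst-case number of calls needed for $u(\bar x)\leqslant\varepsilon$ has exact order $\varepsilon^{-(m-1)/2}$. The same holds for randomized methods with success probability $2/3$.*

*Proof.* Assertion (i) follows from Theorem 1 and Lemma 1(iii). For (ii), write $\psi_\lambda=\sum_i\lambda_i\psi_i$. Proposition 1 gives

$$u(x)=\min_{\lambda\in\Delta}\Big(\psi_\lambda(x)-\min_K\psi_\lambda\Big)\geqslant\frac{1}{2\kappa}\operatorname{dist}(x,K^*)^2,$$

so Theorem 3 yields the lower bound. Conversely, (7) with accuracy $\varepsilon'$ and strong convexity give $u(\bar x)\leqslant\kappa(\varepsilon')^2/2$. Theorem 2 now yields the upper bound. □

Next consider a **single-valued non-monotone VI**. The vector structure is then only an assumption on the cost mapping, and is never shown to the method.

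**COROLLARY 2.** *Let $G:K\to X$ be $L$-Lipschitz. Suppose that $G(x)\in\operatorname{conv}\{T_i(x)\}$ on $K$ for some unknown mappings $T_1,\dots,T_m$ as in Section 2. For $\varepsilon\in(0,1]$, at most $(C/\varepsilon)^{2m+8}$ evaluations of $G$ yield $\bar x\in K$ with*

$$\langle G(\bar x),\bar x-y\rangle\leqslant\varepsilon D(M+LD)\quad\forall y\in K.$$

*Proof.* Use $G$ as the oracle in Theorem 1. The certificate satisfies $\|\bar f-G(\bar x)\|\leqslant\varepsilon LD$, and (2) gives the assertion. □

For example, let a Lipschitz mapping be the sum of a bounded monotone mapping $T$ and an arbitrary bounded mapping $U$ with values in an unknown $k$-dimensional subspace. Enclose the range of $U$ in a regular simplex of that subspace, and add its vertices to $T$. Corollary 2 then applies with $m=k+1$ and $M=\sup\|T\|+k\sup\|U\|$.

Finally, consider the **vector network equilibrium problem** [15, 20]. Here $K$ is the set of path flows meeting fixed demands, and $T_i(\mathbf h)$ is the vector of path costs under criterion $i$. At an equilibrium, no used path is strictly worse in all criteria than another path of the same origin–destination pair. Suppose that at each chosen flow we observe only the generalized costs $\sum_i\lambda_iT_i(\mathbf h)$, with unknown weights which may change arbitrarily between observations.

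**COROLLARY 3.** *Let the $T_i$ be monotone, $L$-Lipschitz and bounded by $M$, and let $\varepsilon\in(0,1]$. After at most $(C/\varepsilon)^{2m+8}$ observations one obtains a flow $\bar{\mathbf h}$ with the following property. For every $\alpha>0$, the total flow on paths that are worse by at least $\alpha$ in all criteria than some other path of their pair is at most $\varepsilon D(M+LD)/\alpha$.*

*Proof.* Theorem 1 and Lemma 1(ii) give $\varphi(\bar{\mathbf h})\leqslant\varepsilon D(M+LD)$. Let $s$ be the total flow in question. Move it to the corresponding better paths, obtaining $\mathbf h\in K$. Then $\langle T_i(\bar{\mathbf h}),\bar{\mathbf h}-\mathbf h\rangle\geqslant\alpha s$ for every $i$. Hence $\varphi(\bar{\mathbf h})\geqslant\alpha s$. □

The size of the network enters this estimate only through $M$, $L$ and $D$.

## References

1. Anagnostides, I., Farina, G., Sandholm, T. and Zhang, B.H. (2025), A polynomial-time algorithm for variational inequalities under the Minty condition, arXiv:2504.03432.
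2. Attouch, H., Garrigos, G. and Goudou, X. (2015), A dynamic gradient approach to Pareto optimization with nonsmooth convex objective functions, *J. Math. Anal. Appl.* 422, 741–771.
3. Bauschke, H.H. and Combettes, P.L. (2017), *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham.
4. Ben-David, S., Pál, D. and Shalev-Shwartz, S. (2009), Agnostic online learning, *Proc. 22nd Conference on Learning Theory*.
5. Carmon, Y., Duchi, J.C., Hinder, O. and Sidford, A. (2020), Lower bounds for finding stationary points I, *Math. Programming* 184, 71–120.
6. Darbo, G. (1955), Punti uniti in trasformazioni a codominio non compatto, *Rend. Sem. Mat. Univ. Padova* 24, 84–92.
7. Diakonikolas, J., Daskalakis, C. and Jordan, M.I. (2021), Efficient methods for structured nonconvex-nonconcave min-max optimization, *Proc. 24th International Conference on Artificial Intelligence and Statistics*.
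8. Fliege, J. and Svaiter, B.F. (2000), Steepest descent methods for multicriteria optimization, *Math. Methods Oper. Res.* 51, 479–494.
9. Goldstein, A.A. (1977), Optimization of Lipschitz continuous functions, *Math. Programming* 13, 14–22.
10. Gordon, G.J., Greenwald, A. and Marks, C. (2008), No-regret learning in convex games, *Proc. 25th International Conference on Machine Learning*, 360–367.
11. Haslebacher, S., Lill, J., Schnider, P. and Weber, S. (2025), Query-efficient fixpoints of $\ell_p$-contractions, arXiv:2503.16089.
12. Hirsch, M.D., Papadimitriou, C.H. and Vavasis, S.A. (1989), Exponential lower bounds for finding Brouwer fixed points, *J. Complexity* 5, 379–416.
13. Kneser, H. (1952), Sur un théorème fondamental de la théorie des jeux, *C.R. Acad. Sci. Paris* 234, 2418–2420.
14. Konnov, I.V. (2001), *Combined Relaxation Methods for Variational Inequalities*, Springer, Berlin.
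15. Konnov, I.V. (2005), A scalarization approach for vector variational inequalities with applications, *J. Global Optimization* 32, 517–527.
16. Nemirovsky, A.S. and Yudin, D.B. (1983), *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York.
17. Novikoff, A.B.J. (1962), On convergence proofs on perceptrons, *Proc. Symposium on the Mathematical Theory of Automata* 12, 615–622.
18. Sampaio, P.R. (2025), Complexity bounds for smooth multiobjective optimization, arXiv:2509.13550.
19. Vlatakis-Gkaragkounis, E.-V. and Xiong, P. (2026), On the complexity of finding fixed points for set-valued contractions, arXiv:2609.14101.
20. Yang, X.Q. and Goh, C.J. (1997), On vector variational inequalities: application to vector equilibria, *J. Optimization Theory and Applications* 95, 431–443.
21. Zhang, B.H., Anagnostides, I., Tewolde, E., Berker, R.E., Farina, G., Conitzer, V. and Sandholm, T. (2025), Expected variational inequalities, arXiv:2502.18605.
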